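\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Op}{O_\prec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{SGD in the Long Run:\\ Almost Sure Rates, Condensation, and Tracy--Widom Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the almost sure convergence rate of stochastic gradient descent (SGD), with a fixed stepsize and batch size one, on large overdetermined noiseless least squares problems with i.i.d.\ Gaussian data. The number of iterations tends to infinity \emph{before} the number $n$ of samples and the proportional number of features. For stepsizes $\gamma$ bounded away from zero and from the convergence threshold, the rate converges to the exponent of the Volterra equation of Paquette, Lee, Pedregosa and Paquette, which was derived in the opposite order of limits. We show that their critical stepsize $\gamma_*$ marks a phase transition of the algorithm itself. For fixed $\gamma<\gamma_*$, a fraction $1-\gamma/\gamma_*$ of the loss sits on a single eigenvector of the Hessian, and the rate has Tracy--Widom fluctuations of order $n^{-2/3}$. For fixed $\gamma>\gamma_*$, this fraction vanishes and the fluctuations are of smaller order. When $\gamma-\gamma_*=O(n^{-1/3})$, the rate is given up to $o(n^{-2/3})$ by the energy of a spherical spin glass whose coupling matrix is the inverse Hessian. The proofs reduce the Lyapunov exponent of SGD to a first-order linear differential equation.
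\end{abstract}

\section{Introduction}

On a consistent least squares problem, a run of stochastic gradient descent (SGD) with a fixed stepsize converges at an exponential rate that depends only on the data and the stepsize. This rate fixes the cost of each further digit of accuracy. It is the top Lyapunov exponent of a product of non-commuting random matrices, and such exponents can seldom be computed. The usual theory bounds the \emph{expected} error instead \cite{SV}, which controls the rate from one side only.

Paquette, Lee, Pedregosa and Paquette \cite{PLPP} opened a different route. They proved that on orthogonally invariant random data, over a bounded number of epochs, the loss converges as the dimension grows to the solution $\psi_0$ of a Volterra equation. They then found that the decay exponent of $\psi_0$ changes form at a critical stepsize $\gamma_*$, and they compared this change with the freezing of a random energy model.

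That transition is a property of $\psi_0$: the dimension goes to infinity first and time second. The order matters. If the data matrix is a multiple of a square Haar orthogonal matrix, scaled so that the Hessian is the identity, then $\psi_0$ decays at rate $\gamma(2-\gamma)$. In the basis of the rows, each step of SGD multiplies one coordinate of the error by $1-\gamma$, so almost every run decays at rate $-2\log|1-\gamma|$, in every dimension. \emph{Does the Volterra exponent give the rate of the algorithm on Gaussian data, and what happens to the algorithm at $\gamma_*$?}

We answer both questions for overdetermined problems. The two limits commute, and at $\gamma_*$ the error condenses onto one eigenvector of the Hessian $H$. In the critical window, the rate $\Lambda$ per epoch satisfies
\begin{equation}\label{eq:intro}
\frac{2\gamma}{\Lambda}=\mathcal E_n(\beta)+\frac{r}{2\beta}+o(n^{-2/3}),\qquad
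\mathcal E_n(\beta)=\frac{\int \sigma^TH^{-1}\sigma\; e^{n\beta\,\sigma^TH^{-1}\sigma}\dif\sigma}{\int e^{n\beta\,\sigma^TH^{-1}\sigma}\dif\sigma},\qquad \beta=\frac1\gamma-\frac r2 .
\end{equation}
Here $r$ is the ratio of features to samples and the integrals are over the unit sphere. The quantity $\mathcal E_n(\beta)$ is the mean energy of the spherical spin glass \cite{KTJ} with couplings $H^{-1}$ at inverse temperature $\beta$.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\jb t=1+|t|$ and $t_+=\max(t,0)$. Constants $c,C>0$ do not depend on $n$, and $X\asymp Y$ means $cY\le X\le CY$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

\subsection{Problem setting}

Let $A\in\RR^{n\times d}$ have rows $a_i^T$, and let $b=A\widetilde x$. We run SGD on $f(x)=\frac1{2n}|Ax-b|^2$ in the normalization of \cite{PLPP}:
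\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\frac\gamma n\,a_{i_k}(a_{i_k}^Tx_k-b_{i_k}),\qquad i_k\text{ independent and uniform on }\{1,\dots,n\}.
\end{equation}

\begin{assumption}[Data and stepsize]\label{ass}
The entries of $A$ are i.i.d.\ $N(0,1)$. The ratio $r=d/n$ and the stepsize $\gamma$ are deterministic and may depend on $n$. For a fixed $c_0>0$ they satisfy $c_0\le r\le1-c_0$ and $c_0\le\gamma\le 2/r-c_0$.
\end{assumption}

The Hessian $H=A^TA/n$ has eigenvalues $\lambda_1<\dots<\lambda_d$ and unit eigenvectors $v_1,\dots,v_d$. For almost every $A$ there is a number $\Lambda=\Lambda(A,\gamma)$ such that, for every $x_0\ne\widetilde x$,
\begin{equation}\label{eq:Lambda}
\lim_{k\to\infty}\frac nk\log f(x_k)=-\Lambda\qquad\text{almost surely}
\end{equation}
(see Section~\ref{sec:reduction}). For a noisy target $b$, the same $\Lambda$ is the decay rate of the squared distance between two runs that use the same indices.

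Let $\mu$ be the Marchenko--Pastur law with ratio $r$, whose support has edges $\lambda^\pm=(1\pm\sqrt r)^2$. The critical stepsize of \cite{PLPP} is
\[
\gamma_*=\Big(\frac r2\int\frac{\lambda^2\dif\mu}{\lambda-\lambda^-}\Big)^{-1}=\frac{2}{\sqrt r\,(r-\sqrt r+1)} .
\]
The Volterra solution decays at exponential rate $2\gamma\lambda^*$. Here $\lambda^*=\lambda^-$ for $\gamma\le\gamma_*$, and for $\gamma>\gamma_*$ the number $\lambda^*<\lambda^-$ solves $\frac{\gamma r}2\int\lambda^2(\lambda-\lambda^*)^{-1}\dif\mu=1$.

\subsection{Main contributions}

\paragraph{The almost sure rate of SGD.} Our first result exchanges the limits of long time and large dimension.

\begin{theorem}[Almost sure rate]\label{thm:rate}
Under Assumption~\ref{ass}, for every $\epsilon>0$, w.h.p.\ $|\Lambda-2\gamma\lambda^*|\le n^{-1/2+\epsilon}$.
\end{theorem}

\paragraph{Fluctuations and the critical window.} The next result resolves $\Lambda$ below the scale $n^{-2/3}$ of the smallest eigenvalue gaps. The limiting spectral measure carries no information on this scale.

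\begin{theorem}[Three regimes]\label{thm:regimes}
Let Assumption~\ref{ass} hold, let $c_1=1/3000$, and fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $\gamma\le\gamma_*-n^{-1/3+\epsilon}$, then w.h.p.\ $|\Lambda/(2\gamma)-\lambda_1|\le Cn^{-5/6}(\gamma_*-\gamma)^{-1/2}$. Consequently
\[
\frac{r^{1/6}\,n^{2/3}}{(1-\sqrt r)^{4/3}}\Big(\lambda^--\frac{\Lambda}{2\gamma}\Big)
\]
converges in distribution to the GOE Tracy--Widom law.
\item[(b)] If $|\gamma-\gamma_*|\le n^{-1/3+c_1}$, then w.h.p., with $\beta$ and $\mathcal E_n$ as in \eqref{eq:intro},
\[
\Big|\frac{2\gamma}\Lambda-\mathcal E_n(\beta)-\frac r{2\beta}\Big|\le n^{-2/3-c_1}.
\]
\item[(c)] If $\gamma\ge\gamma_*+\epsilon$, then w.h.p.\ $|\Lambda-2\gamma\lambda^*|\le n^{-3/4+\epsilon}$.
\end{enumerate}
\end{theorem}

The exponents in the error terms are not optimized. For stepsizes between the ranges of (b) and (c), we claim only the bound of Theorem~\ref{thm:rate}.

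\paragraph{Condensation of the error.} The transition is visible in a single run. With $e_k=x_k-\widetilde x$, define
\[
\mathsf{share}_k=\frac{\lambda_1(v_1^Te_k)^2}{2f(x_k)},\qquad \mathsf{align}_k=\frac{(v_1^Te_k)^2}{|e_k|^2}.
\]
These are the fraction of the loss carried by $v_1$, and the squared cosine between the error and $v_1$.

\begin{theorem}[Condensation]\label{thm:cond}
Let Assumption~\ref{ass} hold, and suppose that $r$ and $\gamma$ converge as $n\to\infty$. For every $\epsilon>0$, w.h.p.\ the matrix $A$ is such that, for every $x_0\neq\widetilde x$, almost surely
\[
\limsup_{K\to\infty}\frac1K\sum_{k<K}\bigg(\Big|\mathsf{share}_k-\Big(1-\frac\gamma{\gamma_*}\Big)_+\Big|+\Big|\mathsf{align}_k-\frac{(1-\gamma/\gamma_*)_+}{1-r\gamma/2}\Big|\bigg)\le\epsilon .
\]
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& fixed $\gamma<\gamma_*$ & $\gamma=\gamma_*+O(n^{-1/3})$ & fixed $\gamma>\gamma_*$\\
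\midrule
$\Lambda/(2\gamma)$ up to $o(n^{-2/3})$ & $\lambda_1$ & $\big(\mathcal E_n(\beta)+r/(2\beta)\big)^{-1}$ & $\lambda^*$\\
Dependence on the data at this scale & Tracy--Widom & spin glass energy & none\\
Fraction of the loss on $v_1$ & $1-\gamma/\gamma_*$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{\textbf{Long-run behavior of SGD} under Assumption~\ref{ass}.}
\end{table}

\paragraph{Related work.}
\textit{High-dimensional limits.} The Volterra equation, $\gamma_*$ and $\lambda^*$ are due to \cite{PLPP}. We also borrow from that paper the Poisson embedding and the idea that delocalized residuals make the noise self-average. Its limit theorem has been extended to wider classes of data \cite{PPAP}, and nonlinear models have been treated by dynamical mean-field theory \cite{Ger,FW}. These limit theorems fix the time horizon before the dimension grows. Recent work also gives sharp constants for power-law spectra and shuffling \cite{DABR}, worst-case last-iterate bounds \cite{DD}, and exact stability thresholds \cite{Val}. We know of no earlier computation of the almost sure rate of multi-pass SGD on Gaussian data with $n$ proportional to $d$.

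\textit{Lyapunov exponents and directions.} Exact exponents are classical when the law of each factor is rotation invariant \cite{New}, as it is for one-pass SGD on isotropic Gaussian data \cite{GSZ}. A fixed data set has no such symmetry. Lyapunov exponents are used in \cite{CE} to characterize the stability of minima. Steinerberger \cite{Ste} showed that the mean error of the randomized Kaczmarz method decays most slowly along small singular vectors, and \cite{WZBG} showed, for nearly orthogonal data, that the direction of convergence depends on the stepsize. Theorem~\ref{thm:cond} gives the long-run angle of individual runs.

\textit{Spherical spin glasses.} The model and its contour integral representation come from \cite{KTJ}. Its Langevin dynamics also reduce to a linear Volterra equation \cite{CD,BDG}, which suggested the present comparison. Its free energy has Tracy--Widom fluctuations at low temperature and smaller Gaussian ones at high temperature \cite{BL}; see \cite{Lan} for the critical temperature. Those results start from an explicit Gibbs measure. We have no formula for the stationary law of SGD, and our proofs do not need one.

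\section{Long-run dynamics of SGD: reduction to a differential equation}\label{sec:reduction}

This section sets up the objects used in the proofs and outlines the argument. The complete proofs are in the appendices.

\paragraph{Step 1: Passing to directions.} Put $u_i=a_i/\sqrt n$ and $M_i=I-\gamma u_iu_i^T$, so that $H=\sum_iu_iu_i^T$ and $e_{k+1}=M_{i_k}e_k$. Almost surely the $M_i$ are invertible, and the $u_i$ span $\RR^d$ and are pairwise non-orthogonal. A subspace invariant under $M_i$ either contains $u_i$ or is orthogonal to it. Hence the $M_i$ have no common proper invariant subspace. For i.i.d.\ products from such a finite family, $\frac1k\log|e_k|$ converges almost surely to a constant that does not depend on $e_0\ne0$ \cite{FK}. This gives \eqref{eq:Lambda}.

The direction $e_k/|e_k|$ is a Feller chain on the sphere. Let $\nu$ be any of its stationary laws. By bounded convergence,
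\begin{equation}\label{eq:furst}
-\Lambda=\E_\nu\sum_{i=1}^n\log\frac{|M_ie|^2}{|e|^2}.
\end{equation}
Almost surely, every limit point of the empirical measures of the chain is stationary \cite{Bre}. It therefore suffices to prove estimates that are uniform in $\nu$.

\paragraph{Step 2: Delocalization and self-averaging.} Let $U_{ij}=u_i^Tv_j/\sqrt{\lambda_j}$. The matrix $U$ is a uniformly random $n\times d$ orthonormal frame, independent of the eigenvalues. Define the residuals and spectral weights of $e$ by
\[
\rho_i=u_i^Te,\qquad \theta_j=\sqrt{\lambda_j}\,v_j^Te,\qquad\text{so that }\rho=U\theta,\quad|\rho|^2=|\theta|^2=2f .
\]
An infinite run may visit atypical states, so propagating good behavior from a random start is not enough. We prove a dispersive estimate that is valid from \emph{every} start (Appendix~\ref{app:deloc}). It implies that under $\nu$ each $\rho_i^2$ is at most $n^{-1+\epsilon}|\rho|^2$ with overwhelming probability. We then show that the gradient noise in the lowest modes is isotropic, up to a term parallel to $\theta$ (Appendix~\ref{app:avg}).

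\paragraph{Step 3: A closed equation.} For complex $z$, set
\[
Q_z(e)=\sum_j\frac{\theta_j^2}{\lambda_j-z},\qquad \Phi(z)=\E_\nu\frac{|\theta|^2}{Q_z(e)},\qquad
\chi(z)=1-\frac\gamma{2n}\sum_j\frac{\lambda_j^2}{\lambda_j-z},\qquad \ell=\frac\Lambda{2\gamma}.
\]
By stationarity, $|\cdot|^2$ may be replaced by $Q_z$ in \eqref{eq:furst}. We expand the logarithm to second order. The first-order term is affine in $|\theta|^2/Q_z$. The second-order term is essentially a multiple of $|\theta|^2\partial_zQ_z/Q_z^2$, which is minus the \emph{derivative} of the same quantity. So the expansion closes (Appendix~\ref{app:ode}):
\begin{equation}\label{eq:ode}
\ell-z=\chi(z)\Phi(z)-\frac{\gamma z^2}n\Phi'(z)+\text{error}.
\end{equation}

\paragraph{Step 4: Solvability.} Both $\ell$ and $\Phi$ are unknown in \eqref{eq:ode}. However, $\Phi$ is analytic and positive to the left of the spectrum, and $\im\Phi\le0$ in the upper half-plane. These properties determine $\ell$ (Appendix~\ref{app:solve}). Above $\gamma_*$, they force $\ell$ to be close to the zero of $\chi$. Below $\gamma_*$, the sign of $\im\Phi$ near the first pole of $\chi$ forces $\ell\approx\lambda_1$. In the window, all terms of \eqref{eq:ode} matter, and we integrate the equation.

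\section{Explicit formulas}\label{sec:explicit}

In the variables $\zeta=1/z$ and $\zeta_j=1/\lambda_j$, an integrating factor for \eqref{eq:ode} is, up to a negligible error,
\begin{equation}\label{eq:W}
W(\zeta)=e^{n\beta\zeta}\prod_j(\zeta-\zeta_j)^{-1/2}.
\end{equation}
This is the integrand in the contour formula for the partition function of the spherical spin glass, which explains \eqref{eq:intro}. The critical inverse temperature of that model is
\[
\beta_*=\frac r2\int\frac{\dif\mu}{1/\lambda^--1/\lambda}=\frac{\sqrt r(1-\sqrt r)^2}2=\frac1{\gamma_*}-\frac r2 ,
\]
and the limiting alignment in Theorem~\ref{thm:cond} equals $(1-\beta_*/\beta)_+$. The convergence threshold $\gamma=2/r$ corresponds to infinite temperature.

By the formula for $\lambda^*$ in \cite{PLPP}, the limiting almost sure rate is $2\gamma(1-\sqrt r)^2$ for $\gamma\le\gamma_*$, and
\[
\gamma\Big(1-\frac{r\gamma}2\Big)\Big(1+r+\sqrt{(1+r)^2-8/\gamma}\Big)\qquad\text{for }\gamma>\gamma_* .
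\]
At the stepsize $\gamma=1/r$, each step is approximately a Kaczmarz projection. The limiting alignment is then $(3-\sqrt r-1/\sqrt r)_+$. It is positive exactly when $r>(7-3\sqrt5)/2\approx0.146$. With four samples per feature, the long-run angle between the error and the line through $v_1$ tends to $45^\circ$.

\paragraph{Conclusion and future work.} For overdetermined Gaussian least squares, the critical stepsize of the Volterra equation is a condensation transition of SGD, and $1/\gamma-r/2$ acts as an inverse temperature. We have not identified the limit laws of the rate in regimes (b) and (c). The case $r>1$ needs a different argument, because our delocalization proof uses that the Hessian stays well conditioned when a row is deleted. Mini-batches and non-Gaussian data also remain open.

\appendix
\begin{center}\Large\bfseries Supplementary material\end{center}

Appendix~\ref{app:rmt} collects facts about the data. Appendices~\ref{app:deloc} and~\ref{app:avg} prove delocalization and self-averaging. Appendix~\ref{app:ode} derives \eqref{eq:ode}, and Appendix~\ref{app:solve} deduces the three theorems. Assumption~\ref{ass} is in force throughout.

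\paragraph{Notation.} An event holds \emph{with overwhelming probability} (w.o.p.) if, for each $D$ and all large $n$, there is a set of matrices $A$ of probability at least $1-n^{-D}$ on which the event has conditional probability at least $1-n^{-D}$. This is required uniformly over the starting points, or the stationary laws, under discussion. We write $X\prec Y$ or $X=\Op(Y)$ if $|X|\le n^\epsilon Y$ w.o.p.\ for each $\epsilon>0$. All estimates are uniform in their parameters, so polynomially many of them hold simultaneously. Estimates on $A$ alone that involve a continuous parameter hold simultaneously for all its values, by a polynomially fine net. We put $\Delta=1-\gamma/\gamma_*$.

\section{Estimates on the data}\label{app:rmt}

\subsection{Eigenvalues}

Let $\bar\lambda_j$ be the $(j/d)$-quantile of $\mu$, so that $\bar\lambda_j-\lambda^-\asymp(j/n)^{2/3}$. The rigidity theorem of \cite{PY} states that
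\begin{equation}\label{eq:rigid}
|\lambda_j-\bar\lambda_j|\prec n^{-2/3}\min(j,d+1-j)^{-1/3}.
\end{equation}
In particular, w.o.p.\ $c\le\lambda_1\le\lambda_d\le C$, and $\lambda_j-\lambda_1\asymp(j/n)^{2/3}$ for $j\ge n^\epsilon$. The counting function $\mathcal N(\eta)=\#\{j:\lambda_j-\lambda_1\le\eta\}$ satisfies
\begin{equation}\label{eq:count}
\mathcal N(\eta)\prec1+n\eta^{3/2},\qquad \mathcal N(\eta)\asymp n\eta^{3/2}\ \text{ w.o.p.\ for }n^{-2/3+\epsilon}\le\eta\le1 .
\end{equation}
By \cite{FS}, the points $r^{1/6}(1-\sqrt r)^{-4/3}n^{2/3}(\lambda^--\lambda_j)$ converge to the GOE Airy point process. This process is simple, and the largest point converges to the Tracy--Widom law. Together with \eqref{eq:rigid}, this gives for each $\epsilon>0$
\begin{equation}\label{eq:gap}
\lambda_j-\lambda_1\ge n^{-\epsilon}(j/n)^{2/3}\quad\text{for all }j\ge2,\quad\text{w.h.p.}
\end{equation}

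We use spectral parameters in the sector
\[
\mathcal D=\{z:\ \im z\ge0,\ \ \re z-\lambda_1\le\im z,\ \ n^{-0.95}\le|z-\lambda_1|\le2\},
\]
where $|\lambda_j-z|\asymp\lambda_j-\lambda_1+|z-\lambda_1|$. Let $\chi_\infty(z)=1-\frac{\gamma r}2\int\lambda^2(\lambda-z)^{-1}\dif\mu$, so that $\chi_\infty(\lambda^-)=\Delta$. Summing \eqref{eq:rigid} gives
\begin{equation}\label{eq:chi}
\chi(z)-\chi_\infty(z)\prec\frac1{n|z-\lambda_1|}\qquad\text{for }z\in\mathcal D,\ |z-\lambda_1|\ge n^{-2/3+\epsilon}.
\end{equation}
Since the density of $\mu$ vanishes like a square root at $\lambda^-$, for $0<\eta\le1$ we have
\begin{equation}\label{eq:sqrt}
\partial_\eta\chi_\infty(\lambda^--\eta)\asymp\eta^{-1/2},\qquad|\chi_\infty(\lambda^-+i\eta)-\Delta|\le C\sqrt\eta,\qquad\im\chi_\infty(\lambda^-+i\eta)\le-c\sqrt\eta .
\end{equation}
In particular, $\lambda^--\lambda^*\asymp\Delta^2$ when $\Delta<0$.

\subsection{Singular vectors}

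We have $|u_i|^2=r+\Op(n^{-1/2})$, and the density of $|u_i|^2$ is at most $C\sqrt n$. Hence w.o.p.
\begin{equation}\label{eq:contr}
\gamma|u_i|^2\le2-c,\qquad\|M_i\|\le1,\qquad\|M_i^{-1}\|\le e^{\sqrt n}\qquad\text{for all }i .
\end{equation}
For $g\in\mathbb C^d$ depending only on the eigenvalues,
\begin{gather}
U_{ij}\prec n^{-1/2},\qquad\sum_jg_j\big(U_{ij}^2-\tfrac1n\big)\prec\frac{|g|}n,\label{eq:haar}\\
n\sum_iU_{ij}U_{ik}U_{il}U_{ip}=\delta_{jk}\delta_{lp}+\delta_{jl}\delta_{kp}+\delta_{jp}\delta_{kl}+\Op(n^{-1/2}).\label{eq:wick}
\end{gather}
For \eqref{eq:haar}, write a row of $U$ as $d$ coordinates of a normalized Gaussian vector in $\RR^n$ and use Bernstein's inequality. For \eqref{eq:wick}, obtain the columns involved from at most four $N(0,I/n)$ vectors by Gram--Schmidt. The coefficient matrix is $I+\Op(n^{-1/2})$, and the Gaussian sums concentrate around their means.

Kashin's theorem \cite{Sza} states that, with probability at least $1-2^{-n}$, the $\ell_1$ norm is at least $c\sqrt n$ times the Euclidean norm on a uniformly random subspace of dimension at most $(1-c_0)n$. So w.o.p.
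\begin{equation}\label{eq:kashin}
\sum_i|u_i^Ty|\ge c\sqrt n\,|y|\qquad\text{for all }y\in\RR^d .
\end{equation}

Let $S(\tau)=e^{-\gamma(H-\lambda_1)\tau}$. Fix $\delta>0$. For $0\le\tau\le n^{2/3-\delta}$, \eqref{eq:count} and \eqref{eq:haar} give
\begin{equation}\label{eq:S}
\tfrac1n\tr S(\tau)\prec\jb\tau^{-3/2},\qquad|S(\tau)u_i|^2\prec\jb\tau^{-3/2},\qquad|S(\tau)u_i|^2\ge c\jb\tau^{-3/2}\ \text{ w.o.p.}
\end{equation}
For the lower bound, keep only the first $\mathcal N(1/\jb\tau)$ modes.

\begin{lemma}\label{lem:hadamard}
Let $P=U\diag(g)U^T$, where $g$ is real, has bounded entries, and depends only on the eigenvalues. Let $p_k=\frac1n\tr P^k$, and let $P\circ P$ be the entrywise square. Then
\[
\big\|P\circ P-p_1^2I-\tfrac1n(p_2-p_1^2)\mathbf 1\mathbf 1^T\big\|\prec n^{-1/4}.
\]
\end{lemma}
\begin{proof}
The law of $P$ is invariant under orthogonal conjugation. With \eqref{eq:haar}, this gives $(P^k)_{ij}=p_k\delta_{ij}+\Op(n^{-1/2})$ for $k=1,2$. So the diagonal of the matrix in question is $\Op(n^{-1/2})$. Its off-diagonal part $E$ has entries $\Op(1/n)$, whence $(E^2)_{ii}\prec1/n$.

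For $i\ne j$, let $x,y$ be columns $i,j$ of $P$ with coordinates $i,j$ removed, and let $v=p_2-p_1^2$. Then $|x|^2$ and $|y|^2$ equal $v+\Op(n^{-1/2})$, and $x^Ty\prec n^{-1/2}$. The pair $(x,y)$ is rotation invariant in $\RR^{n-2}$, so \eqref{eq:wick} gives $\sum_lx_l^2y_l^2=v^2/n+\Op(n^{-3/2})$. Thus
\[
(E^2)_{ij}=\sum_l(x_l^2-v/n)(y_l^2-v/n)\prec n^{-3/2}.
\]
Summing along rows gives $\|E\|^2=\|E^2\|\prec n^{-1/2}$.
\end{proof}

\section{Delocalization from an arbitrary start}\label{app:deloc}

\subsection{Embedding into continuous time}

Give the rows independent rate-one Poisson clocks $N_i$, put $\widetilde N_i(t)=N_i(t)-t$, and apply $M_i$ when clock $i$ rings. Call the resulting process $e_t$, with $|e_0|=1$. Every stationary law of the chain of directions is stationary in continuous time too. Set
\[
y_t=e^{\gamma\lambda_1t}e_t,\qquad G(t)=|y_t|^2,\qquad V(t)=\int_0^t\jb{t-s}^{-3/2}G(s)\dif s,
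\]
and let $\rho(t),\theta(t)$ be the residuals and spectral weights of $y_t$. For a fixed final time $t$, the process $X_s=S(t-s)y_s$ satisfies
\begin{equation}\label{eq:X}
\dif X_s=-\gamma\sum_iS(t-s)u_i\,\rho_i(s)\dif\widetilde N_i(s).
\end{equation}
Integrands are always evaluated at left limits. We call $\sum_ig_i(s)^2$ the \emph{rate} of the martingale $\sum_i\int g_i\dif\widetilde N_i$.

\begin{lemma}\label{lem:mg}
Let $g_i$ be real and predictable, and let $\mathcal V=\int_0^t\sum_ig_i^2\dif s+\sup_{i,s\le t}g_i(s)^2$. On the event $\mathcal V\le e^n$,
\[
\sup_{s\le t}\Big|\sum_i\int_0^sg_i\dif\widetilde N_i\Big|^2\prec\mathcal V+e^{-n}.
\]
\end{lemma}
\begin{proof}
For a fixed $v$, set the integrands to zero once the running value of $\mathcal V$ exceeds $v$. Bernstein's inequality for martingales \cite[Appendix B.6]{SW} shows that the event that $\mathcal V\le v$ and the supremum exceeds $x^2v$ has probability at most $2\exp(-x^2/(2+2x/3))$. Take a union bound over the $O(n)$ dyadic values of $v$ in $[e^{-n},2e^n]$.
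\end{proof}

Below, $t\le n^{2/3}$, so $\mathcal V\le e^n$ w.o.p., and the term $e^{-n}$ is negligible. Consider the event
\[
\mathcal B=\{|e_1|\ge\tfrac12e^{-\gamma\lambda_d}|e_0|\}.
\]
Since $\E e_1=e^{-\gamma H}e_0$ and $|e_1|\le|e_0|$, it has probability at least $c$ from every start. Because $|e_t|$ does not increase, $G(s)\le C\int_{s-1}^sG$ for $s\ge1$. On $\mathcal B$ we also have $G\asymp1$ on $[0,1]$. Hence on $\mathcal B$, for $t\ge1$,
\begin{equation}\label{eq:supint}
\sup_{s\le t}\omega(s)G(s)\le C\int_0^t\omega G
\end{equation}
for any weight $\omega>0$ that changes by a bounded factor on unit intervals. By Lemma~\ref{lem:mg}, on $\mathcal B$ a martingale with rate $\prec K\omega G$ is therefore $\prec(K\int_0^t\omega G)^{1/2}$. The factor $K$ may be random and need not be adapted.

\subsection{A lower bound on the error}

The next lemma shows that noise injected in the past cannot cancel. No delocalization is available yet, so we test the noise against a flattened copy of itself.

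\begin{lemma}\label{lem:lower}
Fix $\delta>0$. On $\mathcal B$, simultaneously for all $0\le t\le n^{2/3-\delta}$,
\[
V(t)+\sup_{s\le t}\jb{t-s}^{-3/2}G(s)+|S(t)y_0|^2\prec G(t).
\]
\end{lemma}
\begin{proof}
Increasing $t$ by at most one decreases the left side, and increases the right side, by at most a constant factor. So we may take $t$ to be a positive integer. By \eqref{eq:supint}, the middle term is at most $CV$, where $V=V(t)$. Put $D=\frac1n\int_0^tG$. Then $D\le Cn^{-3\delta/2}V$ and $\sup_{s\le t}G(s)\le CnD$.

Let $\widehat\rho_i(s)=\operatorname{sign}(\rho_i(s))\sqrt{G(s)/n}$. Define $Y$ by \eqref{eq:X} with $\widehat\rho$ in place of $\rho$, and with $Y_0=0$. By \eqref{eq:haar}, the $v_j$-coordinates of $X$ and $Y$ have rate $\prec\frac1ne^{-2\gamma(\lambda_j-\lambda_1)(t-s)}G(s)$. Summing over $j$ and using \eqref{eq:S},
\begin{equation}\label{eq:XY}
\sup_s|X_s-X_0|^2+\sup_s|Y_s|^2\prec V .
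\end{equation}
For a vector $w$ known at time $0$, the martingale $w^TY$ has rate at most $C|w|^2G/n$, so $\sup_s|w^TY_s|\prec|w|\sqrt D$. We use this for $w=X_0$, and for $w=S(\tau)u_i$ with $\tau$ in a fine net. With \eqref{eq:S} and \eqref{eq:XY}, this gives $(u_i^TS(t-s)Y_s)^2\prec D\jb{t-s}^{-3/2}$ for all $i$ and $s$.

The product rule gives
\[
(X_t-X_0)^TY_t=\int_0^t(X-X_0)^T\dif Y+\int_0^tY^T\dif X+\gamma^2\sum_i\int_0^t|S(t-s)u_i|^2\rho_i\widehat\rho_i\dif N_i .
\]
The first martingale has rate $\prec VG/n$. The second has rate $\prec D\jb{t-s}^{-3/2}G$. The compensated version of the last term has rate $\prec\jb{t-s}^{-3}G^2/n\le CD\jb{t-s}^{-3/2}G$. All three are therefore $\prec\sqrt{VD}$. By \eqref{eq:kashin} and \eqref{eq:S}, the compensator of the last term is at least $cV$.

Since $X_t=y_t$ and $|X_0|\le|y_t|+\Op(\sqrt V)$, we obtain
\[
cV\le|y_t||Y_t|+|X_0^TY_t|+\Op(\sqrt{VD})\le\Op\big(|y_t|\sqrt V+n^{-3\delta/4}V\big).
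\]
Hence $V\prec G(t)$, and then $|S(t)y_0|^2=|X_0|^2\prec G(t)$.
\end{proof}

Let $m(t)=\mathcal N(\log^2n/\jb t)\prec n\jb t^{-3/2}$. By Lemma~\ref{lem:lower}, $G(0)\prec nG(t)$. So on $\mathcal B$,
\begin{equation}\label{eq:split}
\text{the part of $S(t)y_0$ orthogonal to $v_1,\dots,v_{m(t)}$ has norm }\prec n^{-10}\sqrt{G(t)} .
\end{equation}
Combining this with \eqref{eq:haar} and Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:old}
u_i^TS(t)y_0\prec B(t),\qquad\text{where }B(t)=\jb t^{-3/4}\sqrt{G(t)} .
\end{equation}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:lower},
\begin{equation}\label{eq:conv}
\int_0^t\jb{t-s}^{-3/2}B(s)\dif s\le C\jb t^{-3/4}\sqrt{V(t)}\prec B(t).
\end{equation}
The sum of $\jb{t-s}^{-3/2}B(s)$ over a subset of $[0,t]$ with $\Op(1)$ points in each unit interval is likewise $\prec B(t)$.

\subsection{The dispersive estimate}

To control the effect of a row on its own residual, we need a quantitative form of Jaffard's theorem \cite{Jaf}.

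\begin{lemma}\label{lem:jaffard}
Let $n$ be large and $K\ge\log n$. Let $t_1<\dots<t_p$ lie in $[0,n]$, with at most $K$ of them in each unit interval. Suppose that the $p\times p$ matrix $M$ satisfies $|M_{ab}|\le K\jb{t_a-t_b}^{-3/2}$ and $\|M^{-1}\|\le K$. Then $|(M^{-1})_{ab}|\le K^C\jb{t_a-t_b}^{-3/2}$.
\end{lemma}
\begin{proof}
Put $R=M^{-1}$. Fix $b$, and let $\Omega$ be diagonal with entries $\Omega_a=(1+|t_a-t_b|/K^{10})^{1/2}$. Then $|\Omega_a/\Omega_{a'}-1|\le K^{-5}|t_a-t_{a'}|^{1/2}$. Summing along rows and columns gives
\[
\|\Omega M\Omega^{-1}-M\|\le CK^{-3}\log n\le1/(2K).
\]
So $\|\Omega R\Omega^{-1}\|\le2K$, which gives $\sum_a\jb{t_a-t_b}R_{ab}^2\le K^C$. The same bound holds for rows. By Cauchy--Schwarz, the rows and columns of $R$ have $\ell_1$ norm at most $K^C$.

For $\Theta=\diag(t_a)$ we have $[\Theta,R]=-R[\Theta,M]R$. Thus
\[
|t_a-t_b||R_{ab}|\le K\sum_{a',b'}|R_{aa'}|\jb{t_{a'}-t_{b'}}^{-1/2}|R_{b'b}| .
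\]
In each term, one of the gaps $|t_a-t_{a'}|$, $|t_{a'}-t_{b'}|$, $|t_{b'}-t_b|$ is at least $|t_a-t_b|/3$. If it is the middle gap, use the two $\ell_1$ bounds. If it is the first, apply Cauchy--Schwarz and the weighted $\ell_2$ bound in $a'$, and then the $\ell_1$ bound in $b'$. The last gap is symmetric. Each case contributes at most $K^C\jb{t_a-t_b}^{-1/2}$.
\end{proof}

\begin{proposition}[Dispersion]\label{prop:disp}
Fix $\delta>0$. For every starting point and every $1\le t\le n^{2/3-\delta}$, on $\mathcal B$ we have $\max_i\rho_i(t)^2\prec t^{-3/2}G(t)$.
\end{proposition}
\begin{proof}
Fix $i$. Let $H'=H-u_iu_i^T$ have smallest eigenvalue $\lambda'$, and put
\[
S'(\tau)=e^{-\gamma(H'-\lambda')\tau},\qquad k(\tau)=u_i^TS'(\tau)u_i,\qquad\rho'(s)=e^{\gamma(\lambda'-\lambda_1)s}\rho(s).
\]
Appendix~\ref{app:rmt} applies to $A$ with row $i$ deleted. In particular $\lambda'-\lambda_1\prec n^{-2/3}$, so the last exponential lies in $[\frac12,2]$ for $s\le t$. Since $u_i$ is Gaussian and independent of the other rows, \eqref{eq:S} gives
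\begin{equation}\label{eq:cav}
k(\tau)\prec\jb\tau^{-3/2},\qquad u_i^TS'(\tau)u_j\prec n^{-1/2}\jb\tau^{-3/4}\quad(j\ne i).
\end{equation}

Condition on the clock $N_i$. Let $t_1<\dots<t_{p-1}$ be its rings before time $t$, and put $t_p=t$. There are $\Op(1)$ of these times in each unit interval. By Duhamel's formula,
\[
\rho_i'(t_a-)+\gamma\sum_{b<a}k(t_a-t_b)\rho_i'(t_b-)=\xi(t_a),
\]
where
\[
\xi(s)=u_i^TS'(s)y_0-\gamma\sum_{j\ne i}\int_0^su_i^TS'(s-s')u_j\,\rho'_j(s')\dif\widetilde N_j(s').
\]
We claim that $\xi(t_a)\prec B(t_a)$. By \eqref{eq:cav}, the martingale in $\xi(s)$ has rate $\prec n^{-1}\jb{s-s'}^{-3/2}G(s')$. By Lemmas~\ref{lem:mg} and~\ref{lem:lower}, it is $\prec\sqrt{G(s)/n}\le B(s)$. For the first term of $\xi$, use
\[
e^{-\gamma H's}=e^{-\gamma Hs}+\gamma\int_0^se^{-\gamma H'(s-s')}u_iu_i^Te^{-\gamma Hs'}\dif s'
\]
together with \eqref{eq:old}, \eqref{eq:cav} and \eqref{eq:conv}. This proves the claim.

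Let $M$ be the matrix of the triangular system above. The function $k(|\cdot|)$ is a positive combination of functions $e^{-x|\cdot|}$ with $x\ge0$, so it is positive definite. Therefore
\[
\tfrac12(M+M^T)\succeq\big(1-\tfrac\gamma2k(0)\big)I\succeq cI
\]
by \eqref{eq:contr}, and $\|M^{-1}\|\le C$. Apply Lemma~\ref{lem:jaffard} with $K=n^\epsilon$ for arbitrary $\epsilon>0$. With the discrete form of \eqref{eq:conv}, it gives
\[
\rho_i'(t)\prec\sum_a\jb{t-t_a}^{-3/2}B(t_a)\prec B(t).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:deloc}
Let $e_0$ have a stationary law $\nu$. Then $\max_i\rho_i(t)^2\prec G(t)/n$ simultaneously for all $t\le n$, and $\mathcal B$ holds w.o.p.
\end{corollary}
\begin{proof}
Let $T=\lfloor n^{2/3-\delta}\rfloor$. With probability at least $1-(1-c)^{T/2}$, the event $\mathcal B$ occurs for the process restarted at some integer time $s\le T/2$. Proposition~\ref{prop:disp} and a union bound over $s$ give $\rho_i(T)^2\prec n^{-1+3\delta/2}G(T)$. The direction of $e_T$ has law $\nu$ and $\delta$ is arbitrary, so $\rho_i^2\prec|e|^2/n$ under $\nu$. The direction after any fixed number of rings also has law $\nu$, and w.o.p.\ there are at most $2n^2$ rings up to time $n$. This proves the first claim.

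For the second, take $t=1$ in \eqref{eq:X}. The martingale $e_0^TX_s$ now has rate $\Op(1/n)$, so $e_0^Te_1=e_0^Te^{-\gamma H}e_0+\Op(n^{-1/2})$.
\end{proof}

\section{Self-averaging of the gradient noise}\label{app:avg}

From now on the process is stationary, so Lemma~\ref{lem:lower} and \eqref{eq:split} hold without restriction to $\mathcal B$. For $w\in\RR^n$ depending only on $A$, put
\[
\bar w=\frac1n\sum_iw_i,\qquad Z_w(t)=\sum_iw_i\rho_i(t)^2,\qquad Z_w^0(t)=\sum_iw_i\big(u_i^TS(t)y_0\big)^2 .
\]
Define the kernels
\[
K_1(\tau)=\Big(\gamma r\int\lambda e^{-\gamma(\lambda-\lambda^-)\tau}\dif\mu\Big)^2,\qquad K_2(\tau)=\gamma^2r\int\lambda^2e^{-2\gamma(\lambda-\lambda^-)\tau}\dif\mu .
\]

\begin{lemma}\label{lem:volterra}
If $\max_i|w_i|\prec1$ and $t\le n^{1/3}$, then
\begin{equation}\label{eq:Zw}
Z_w(t)=Z_w^0(t)+\int_0^t\Big[K_1(t-s)Z_w(s)+\bar w\,(K_2-K_1)(t-s)Z_{\mathbf 1}(s)\Big]\dif s+\Op\big(n^{-1/4}\jb t^{3/2}G(t)\big).
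\end{equation}
Moreover, for every $j$,
\begin{equation}\label{eq:thetaj}
\theta_j(t)=e^{-\gamma(\lambda_j-\lambda_1)t}\theta_j(0)+\Op\big(n^{-1/2}\jb t^{3/4}\sqrt{G(t)}\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar G=\sup_{s\le t}G+\int_0^tG$. By Lemma~\ref{lem:lower}, $\bar G\prec\jb t^{3/2}G(t)$. The martingale $v_j^TX$ has rate $\prec G/n$, which gives \eqref{eq:thetaj}.

Let $F=\sum_iw_iu_iu_i^T$, so that $\|F\|\prec1$, and let $P_{ij}(\tau)=u_i^TS(\tau)u_j$. The product rule for $X^TFX$ gives
\[
Z_w(t)=Z_w^0(t)+2\int_0^tX^TF\dif X+\gamma^2\sum_j\int_0^t\Big(\sum_iw_iP_{ij}(t-s)^2\Big)\rho_j^2\dif N_j .
\]
By Corollary~\ref{cor:deloc}, both martingale parts have rate $\prec\bar GG/n$, so they are $\prec\bar G/\sqrt n$. The compensator is
\[
\gamma^2\int_0^tw^T(P\circ P)(t-s)\,\big(\rho_j(s)^2\big)_j\dif s .
\]
Here $|w|\prec\sqrt n$ and $|(\rho_j^2)_j|\prec G/\sqrt n$. We may therefore replace $P\circ P$ as in Lemma~\ref{lem:hadamard}, at a cost $\Op(n^{-1/4}\bar G)$. Finally, \eqref{eq:rigid} gives $\gamma^2p_1^2=K_1+\Op(n^{-1/3})$ and $\gamma^2p_2=K_2+\Op(n^{-1/3})$ for $\tau\le n^{1/3}$.
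\end{proof}

The error in \eqref{eq:Zw} may be integrated over $t\in[0,T]$. Indeed, by Fubini's theorem and Markov's inequality, the bound fails only on a set of times of measure $\prec n^{-10}$, and every term is $\prec n^2G(T)$.

We next solve \eqref{eq:Zw} when $\bar w=0$. The measure $\lambda\dif\mu$ is a probability measure, and $\int\lambda(\lambda-\lambda^-)^{-1}\dif\mu=r^{-1/2}$. By Cauchy--Schwarz,
\[
\int_0^\infty K_1\le\frac{\gamma r^2}2\int\frac{\lambda\dif\mu}{\lambda-\lambda^-}=\frac{\gamma r^{3/2}}2\le\sqrt r<1 .
\]
Also $K_1(\tau)\le C\jb\tau^{-3}$. For a large constant $J$, the integral of $K_1$ against the submultiplicative weight $(1+\tau/J)^{7/4}$ is still at most $1-c$. Hence the resolvent $R_1=\sum_{p\ge1}K_1^{*p}$ satisfies $0\le R_1(\tau)\le C\jb\tau^{-7/4}$. For $\bar w=0$ and $1\le T\le n^{1/3}$, Lemmas~\ref{lem:volterra} and~\ref{lem:lower} give
\begin{equation}\label{eq:solved}
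Z_w(T)=Z_w^0(T)+\int_0^TR_1(T-t)Z_w^0(t)\dif t+\Op\big(n^{-1/4}T^{3/2}G(T)\big).
\end{equation}

\begin{proposition}[Noise covariance of the lowest modes]\label{prop:gamma}
Let $L=\lfloor n^{1/40}\rfloor$. There is a deterministic $C_n\le C$ such that, under $\nu$ and for all $j,k\le L$,
\[
\Gamma_{jk}:=n\sum_i\rho_i^2U_{ij}U_{ik}=|\theta|^2\delta_{jk}+C_n\theta_j\theta_k+\Op\big(n^{-1/28}|\theta|^2\big).
\]
\end{proposition}
\begin{proof}
Take $w_i=nU_{ij}U_{ik}-\delta_{jk}$. Then $\bar w=0$, $w_i\prec1$ and $Z_w=\Gamma_{jk}-|\theta|^2\delta_{jk}$. For $m\ge L$, let $U_m$ consist of the first $m$ columns of $U$, and let $E_{jk}$ denote a matrix unit. We claim that
\begin{equation}\label{eq:Um}
\|U_m^T\diag(w)U_m-E_{jk}-E_{kj}\|\prec\sqrt{m/n}.
\end{equation}
Rows and columns $j,k$ are covered by \eqref{eq:wick}. For the remaining block, condition on columns $j,k$ of $U$. A fixed unit combination of the other columns is uniform on the unit sphere orthogonal to these two. On that sphere, the quadratic form of $\diag(w)$ has mean $\Op(1/n)$ and sub-Gaussian tails at scale $\max_i|w_i|/\sqrt n$. A union bound over a $\frac14$-net of size $9^m$ proves \eqref{eq:Um}.

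Let $T=n^{1/7}$ and $t\le T$, so that $m(t)\ge L$. Write $\theta_j^0(t)=e^{-\gamma(\lambda_j-\lambda_1)t}\theta_j(0)$. By \eqref{eq:split}, \eqref{eq:Um} and Lemma~\ref{lem:lower},
\[
Z_w^0(t)=2\theta_j^0(t)\theta_k^0(t)+\Op\big(\jb t^{-3/4}G(t)\big).
\]
Since $T(\lambda_L-\lambda_1)\prec n^{-1/3}$, \eqref{eq:thetaj} gives $\theta_j^0(t)=\theta_j(T)+\Op(n^{-1/3}\sqrt{G(T)})$, and likewise for $k$. Furthermore,
\[
\int_0^T\jb{T-t}^{-7/4}\jb t^{-3/4}G(t)\dif t\le CT^{-1/4}V(T)\prec T^{-1/4}G(T).
\]
Insert these estimates into \eqref{eq:solved}. Because $T^{-1/4}=n^{-1/4}T^{3/2}=n^{-1/28}$, this proves the claim for the state at time $T$, with $C_n=2+2\int_0^TR_1$. The direction of that state has law $\nu$.
\end{proof}

\section{Derivation of the differential equation}\label{app:ode}

Normalize $|\theta|=1$. For $z\in\mathcal D$ write $\eta=|z-\lambda_1|$, $Q=Q_z(e)$ and $\varphi=1/Q$, so that $\Phi=\E_\nu\varphi$. The numbers $1/(\lambda_j-z)$ have arguments in $[0,3\pi/4]$. Consequently
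\begin{equation}\label{eq:cone}
|Q|\asymp\sum_j\frac{\theta_j^2}{\lambda_j-\lambda_1+\eta},\qquad c\eta\le|\varphi|\le C,\qquad\im\Phi\le0,\qquad|\Phi(z)|\asymp\E_\nu|\varphi|\asymp\Phi(\lambda_1-\eta).
\end{equation}
The function $\eta\mapsto\Phi(\lambda_1-\eta)$ is positive and increasing.

\begin{proposition}\label{prop:ode}
Simultaneously for all stationary laws $\nu$ and all $z\in\mathcal D$,
\begin{equation}\label{eq:crude}
\ell-z=\Phi(z)\Big[\chi(z)+\Op\Big(\frac1{n\eta}+\frac1{n^{1/2}\eta^{1/4}}\Big)\Big].
\end{equation}
If moreover $\eta\le n^{-1/2}$, then
\begin{equation}\label{eq:fine}
\ell-z=\chi(z)\Phi(z)-\frac{\gamma z^2}n\Phi'(z)+\Op\Big(n^{-1/240}|\Phi(z)|\Big(\frac1{n\eta}+n^{-1/3}\Big)+\frac1n\Big).
\end{equation}
\end{proposition}
\begin{proof}
With the principal branch, $\log Q_z(e)-\log|e|^2$ is a continuous function of the direction of $e$, bounded by $C\log n$. So \eqref{eq:furst} and stationarity give
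\begin{equation}\label{eq:exact}
-2\gamma\ell=\E_\nu\sum_i\big[\log Q_z(M_ie)-\log Q_z(e)\big].
\end{equation}
By \eqref{eq:contr}, each summand is $O(\sqrt n)$. We may therefore discard events whose $\nu$-probability is smaller than every power of $n$, and use Corollary~\ref{cor:deloc} and Proposition~\ref{prop:gamma} inside the expectation.

Applying $M_i$ changes $\theta_j$ by $-\gamma\lambda_jU_{ij}\rho_i$. Put
\[
g_j=\frac{\lambda_j}{\lambda_j-z},\qquad s_i=\sum_jU_{ij}g_j\theta_j,\qquad q_i=\sum_jU_{ij}^2\lambda_jg_j,\qquad\bar q=\frac1n\sum_iq_i=\frac1n\sum_j\lambda_jg_j .
\]
Then $Q_z(M_ie)=(1+\delta_i)Q$, where $\delta_i=\varphi\,(-2\gamma\rho_is_i+\gamma^2\rho_i^2q_i)$. Since $\sum_i\rho_is_i=\sum_jg_j\theta_j^2=1+zQ$,
\begin{equation}\label{eq:first}
\sum_i\delta_i=-2\gamma z-2\gamma\chi(z)\varphi+\gamma^2\varphi\sum_i\rho_i^2(q_i-\bar q).
\end{equation}
By \eqref{eq:cone}, $|s|^2=\sum_j|g_j|^2\theta_j^2\le C|Q|/\eta$. By \eqref{eq:count} and \eqref{eq:haar},
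\[
q_i\prec1,\qquad q_i-\bar q\prec\frac{|g|}n\prec\frac1{n\eta}+\frac1{n^{1/2}\eta^{1/4}} .
\]
Since $\rho_i^2\prec1/n$, we obtain
\begin{equation}\label{eq:second}
\sum_i|\delta_i|^2\prec\frac{|\varphi|}{n\eta},\qquad\max_i|\delta_i|\prec n^{-1/40}.
\end{equation}
The summands of \eqref{eq:exact} are therefore equal to $\log(1+\delta_i)$. The first-order expansion of the logarithm, together with \eqref{eq:cone}, gives \eqref{eq:crude}.

Now let $\eta\le n^{-1/2}$. Call a term \emph{negligible} if it is $\prec n^{-1/240}|\varphi|(\frac1{n\eta}+n^{-1/3})+\frac1n$. By \eqref{eq:second}, $\sum_i|\delta_i|^3$ is negligible.

\emph{First-order term.} Split $q_i-\bar q$ according to $j\le L$ and $j>L$. By \eqref{eq:haar}, the second part is $\prec\frac1n(\sum_{j>L}(n/j)^{4/3})^{1/2}\le Cn^{-1/3}L^{-1/6}$. By Proposition~\ref{prop:gamma}, the first part contributes to $\sum_i\rho_i^2(q_i-\bar q)$ the amount
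\[
\frac1n\sum_{j\le L}\lambda_jg_j(\Gamma_{jj}-1)\prec\frac{|Q|}n+\frac{Ln^{-1/28}}{n\eta}.
\]
So the last term of \eqref{eq:first} is negligible.

\emph{Second-order term.} We have $|\varphi|^2\sum_i\rho_i^4|q_i|^2\prec|\varphi|^2/n$. By Cauchy--Schwarz,
\[
\sum_i\delta_i^2=4\gamma^2\varphi^2\sum_i\rho_i^2s_i^2+\Op\Big(\frac{|\varphi|}{n\sqrt\eta}\Big),
\]
and this error is negligible. Let $s''$ be the part of $s$ that comes from $j>L$, and put $\Upsilon=|Q|(\eta^{-1}+n^{2/3})$. Then $|s|^2\le C\Upsilon$ and $|s''|^2\le C|Q|/(\lambda_L-\lambda_1)\le CL^{-2/3}\Upsilon$. Using $n\rho_i^2\prec1$ and then Proposition~\ref{prop:gamma},
\begin{align*}
n\sum_i\rho_i^2s_i^2&=\sum_{j,k\le L}g_jg_k\theta_j\theta_k\Gamma_{jk}+\Op(L^{-1/3}\Upsilon)\\
&=\sum_jg_j^2\theta_j^2+O(|Q|^2)+\Op\big((L^{-1/3}+Ln^{-1/28})\Upsilon\big).
\end{align*}
Finally, $\sum_jg_j^2\theta_j^2=1+2zQ+z^2\partial_zQ$ and $\varphi^2\partial_zQ=-\partial_z\varphi$. Hence
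\[
-\frac12\sum_i\delta_i^2=\frac{2\gamma^2z^2}n\partial_z\varphi
\]
up to a negligible term. Adding this to \eqref{eq:first} and taking expectations gives \eqref{eq:fine}.
\end{proof}

\section{Analyzing the differential equation}\label{app:solve}

For $\eta\ge n^{-2/3+\epsilon}$, \eqref{eq:crude} and \eqref{eq:chi} combine to give
\begin{equation}\label{eq:macro}
\ell-z=\Phi(z)\big[\chi_\infty(z)+\Op(n^{-1/2}\eta^{-1/4})\big],
\end{equation}
and the error in the bracket is $o(\sqrt\eta)$.

\subsection{Below the critical stepsize}

\begin{proof}[Proof of Theorem~\ref{thm:regimes}(a)]
Here $\Delta\ge cn^{-1/3+\epsilon}$. Let $\epsilon'>0$ be small compared with $\epsilon$, and put
\[
\chi_1=1-\frac\gamma{2n}\sum_{j\ge2}\frac{\lambda_j^2}{\lambda_j-\lambda_1}.
\]
Compare $\chi_1$ term by term with $\chi(\lambda^--n^{-2/3+\epsilon'})$, using \eqref{eq:gap}, and then apply \eqref{eq:chi} and \eqref{eq:sqrt}. This gives $\chi_1=\Delta+O(n^{-1/3+C\epsilon'})=\Delta(1+o(1))$ w.h.p. Set
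\[
m=\chi_1n^{1/3}\ge cn^\epsilon,\qquad\eta=n^{-2/3}m^{-3/4}\ge cn^{-11/12},\qquad h=\ell-\lambda_1,
\]
so that $n\eta\chi_1=m^{1/4}$. By \eqref{eq:gap}, $\frac1n\sum_{j\ge2}(\lambda_j-\lambda_1)^{-2}\le n^{1/3+\epsilon'}$. So for $|z-\lambda_1|\asymp\eta$,
\begin{equation}\label{eq:pole}
\chi(z)=\chi_1-\frac{\gamma\lambda_1^2}{2n(\lambda_1-z)}+o\Big(\frac1{n\eta}\Big).
\end{equation}
For such $z\in\mathcal D$, \eqref{eq:crude} gives
\begin{equation}\label{eq:zeroth}
\Phi(z)=\frac{\ell-z}{\chi_1}\big(1+o(1)\big).
\end{equation}
Since $\Phi(\lambda_1-\eta)>0$, it follows that $h>-\eta$.

Suppose that $h\ge\eta m^{1/4}$. By \eqref{eq:zeroth}, $\Phi=(1+o(1))h/\chi_1$ on the disc of radius $\eta/2$ around $z=\lambda_1+i\eta$. Cauchy's estimate then gives $\Phi'(z)=o(h/(\chi_1\eta))$. Take the imaginary part of \eqref{eq:fine} at this $z$ and use \eqref{eq:pole}:
\[
-\eta=\chi_1\im\Phi(z)-\big(1+o(1)\big)\frac{\gamma\lambda_1^2}2\cdot\frac h{n\eta\chi_1}+\Op(1/n).
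\]
Since $\im\Phi\le0$, we get $h\le Cn\eta^2\chi_1=C\eta m^{1/4}$.

In all cases, $|h|\le C\eta m^{1/4}=Cn^{-5/6}\chi_1^{-1/2}$. This is the stated bound. It is $o(n^{-2/3})$, so the limit law follows from that of $\lambda_1$.
\end{proof}

\subsection{The rate to first order}

\begin{lemma}\label{lem:apriori}
If $n^{-2/3+\epsilon}\le\eta\le1$ and $\Delta=o(\sqrt\eta)$, then w.o.p.\ $|\ell-\lambda^-|\le C\eta$ and $\Phi(\lambda_1-\eta)\le C\sqrt\eta$.
\end{lemma}
\begin{proof}
By \eqref{eq:macro}, \eqref{eq:sqrt} and \eqref{eq:cone}, we have $|\ell-z|\asymp\sqrt\eta\,\Phi(\lambda_1-\eta)$ at both $z=\lambda^--\eta$ and $z=\lambda^-+i\eta$. So either conclusion implies the other. At the real point, the bracket in \eqref{eq:macro} is positive, so $\ell>\lambda^--\eta$. If $\ell\le\lambda^-$, we are done. If $\ell>\lambda^-$, take $z=\lambda^-+i\eta$. Since $\im(1/\Phi)\ge0$,
\[
-c\sqrt\eta\ge\im\frac{\ell-z}{\Phi(z)}=(\ell-\lambda^-)\im\frac1{\Phi(z)}-\eta\re\frac1{\Phi(z)}\ge-\frac\eta{|\Phi(z)|}.
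\]
Thus $|\Phi(z)|\le C\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix a small $\epsilon>0$. If $\Delta\ge n^{-1/4}$, use Theorem~\ref{thm:regimes}(a) and \eqref{eq:rigid}. If $|\Delta|\le n^{-1/4+\epsilon}$, use Lemma~\ref{lem:apriori} with $\eta=n^{-1/2+3\epsilon}$, together with $\lambda^--\lambda^*\le C\Delta^2$.

If $\Delta\le-n^{-1/4+\epsilon}$, let $z_\pm=\lambda^*\pm n^{-1/2+\epsilon}$. At these points $\eta\asymp\Delta^2$. By \eqref{eq:sqrt}, $\mp\chi_\infty(z_\pm)\ge cn^{-1/2+\epsilon}\eta^{-1/2}$, which dominates the error in \eqref{eq:macro}. Since $\Phi(z_\pm)>0$, we get $z_-<\ell<z_+$. As $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{The critical window}

\begin{proof}[Proof of Theorem~\ref{thm:regimes}(b)]
Let $\zeta=1/z$, and let $W$ be as in \eqref{eq:W}. We have $\lambda_j^2/(\lambda_j-z)=\lambda_j+1/(\zeta-\zeta_j)$ and $\tr H=d+\Op(1)$. Hence
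\[
\chi=\frac\gamma n\frac{W'}W+\Op(1/n),\qquad-z^2\partial_z=\partial_\zeta .
\]
Regarding $\Phi$ as a function of $\zeta$, \eqref{eq:fine} becomes
\begin{equation}\label{eq:integrable}
\Big(\ell-\frac1\zeta\Big)W=\frac\gamma n(W\Phi)'+\mathsf e(\zeta)W,
\end{equation}
where $\mathsf e$ obeys the error bound in \eqref{eq:fine}. By conjugation, this holds on both sides of the real axis.

\emph{The saddle point.} On $(\zeta_1,\infty)$, the function $W'/W=n\beta-\frac12\sum_j(\zeta-\zeta_j)^{-1}$ increases from $-\infty$ to $n\beta>0$. Let $\zeta_0=\zeta_1+\kappa$ be its zero. Put $\eta_1=n^{-2/3+3c_1}$. By \eqref{eq:chi} and \eqref{eq:sqrt}, $W'/W\asymp n\sqrt{\eta_1}$ at $\zeta=1/(\lambda^--\eta_1)$. So $\kappa\le C\eta_1$. Each term of the sum is monotone, and comparing the terms with $j=1$ at the two points gives $1/\kappa\le Cn\sqrt{\eta_1}$. Thus
\[
cn^{-2/3-1.5c_1}\le\kappa\le Cn^{-2/3+3c_1}.
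\]

\emph{The integrand.} Let $\Xi=\sum_j\xi_j^2/(2(\zeta_0-\zeta_j))$, where the $\xi_j$ are independent standard Gaussians. Its mean is $n\beta$. By \eqref{eq:count}, its standard deviation satisfies $\varsigma\prec(\kappa^{-2}+n\kappa^{-1/2})^{1/2}$, so $\varsigma\le n^{2/3+2c_1}$. The ratio $W(\zeta_0+iy)/W(\zeta_0)$ equals $\E e^{-iy(\Xi-n\beta)}$. Its modulus is therefore at most $1$, and its integral over $y\in\RR$ is $2\pi p(n\beta)$, where $p$ is the density of $\Xi$.

A sum of independent gamma variables is self-decomposable, and self-decomposable laws are unimodal \cite{Yam}. The variable $(\Xi-n\beta)/\varsigma$ has mean zero, variance one and fourth moment at most $15$. So it lies in each of $(0,C)$ and $(-C,0)$ with probability at least $c$. Hence $p\ge c/\varsigma$ at some point on each side of the mean, and unimodality gives $p(n\beta)\ge c/\varsigma$.

Let $y_1=n^{-2/3+4c_1}$. At least $n^{c_1}$ indices satisfy $\zeta_0-\zeta_j\le C\eta_1$. Therefore
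\[
\Big|\frac{W(\zeta_0+iy)}{W(\zeta_0)}\Big|\le\Big(\frac{C\eta_1}{|y|}\Big)^{n^{c_1}/2}\qquad\text{for }|y|\ge y_1 .
\]
The values of this ratio at $\pm y_1$, and its tail integrals against $1+|y|$, are smaller than every power of $n$.

\emph{Integration.} On the segment $\zeta=\zeta_0+iy$, $|y|\le y_1$, we have $\re z<\lambda_1$ and $\eta\asymp\kappa+|y|$. Lemma~\ref{lem:apriori} and \eqref{eq:cone} give $|\Phi|\le C\sqrt{y_1}$ there. Hence $\mathsf e\prec n^{-2/3-1/240+3.5c_1}$. Multiply \eqref{eq:integrable} by $\zeta$ and integrate over the segment. After an integration by parts, the first term on the right becomes $-\frac\gamma n\int W\Phi$, plus negligible boundary terms. Completing the integrals on the left to the whole vertical line gives
\[
\Big|\ell\,\frac{\int\zeta W\dif\zeta}{\int W\dif\zeta}-1\Big|\prec y_1\varsigma\,n^{-2/3-1/240+3.5c_1}\le n^{-2/3-1/240+9.5c_1}.
\]
The right side is at most $n^{-2/3-2c_1}$.

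It remains to identify the ratio, as in \cite{KTJ}. With $\dif\sigma$ the uniform probability measure on the sphere, let
\[
\mathcal Z(x)=\frac{x^{d/2-1}}{\Gamma(d/2)}\int e^{x\,\sigma^TH^{-1}\sigma}\dif\sigma .
\]
A Gaussian integral in polar coordinates gives $\int_0^\infty e^{-\zeta x}\mathcal Z(x)\dif x=\prod_j(\zeta-\zeta_j)^{-1/2}$ for $\re\zeta>\zeta_1$. By Laplace inversion,
\[
\frac{\int\zeta W\dif\zeta}{\int W\dif\zeta}=\frac{\mathcal Z'(n\beta)}{\mathcal Z(n\beta)}=\mathcal E_n(\beta)+\frac{d/2-1}{n\beta}=\mathcal E_n(\beta)+\frac r{2\beta}+O(1/n).
\]
Since $\ell\asymp1$ by Lemma~\ref{lem:apriori}, the claim follows.
\end{proof}

\subsection{Above the critical stepsize}

\begin{proof}[Proof of Theorem~\ref{thm:regimes}(c)]
Take $z=\lambda^*$. Then $\eta\asymp1$, $Q_z(e)\asymp|e|^2$, and $\chi(z)\prec1/n$ by \eqref{eq:chi}. The weights $w_i=\sqrt n(q_i-\bar q)$ satisfy $\bar w=0$ and $w_i\prec1$. By \eqref{eq:first} and \eqref{eq:second}, with $|\theta|=1$,
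\begin{equation}\label{eq:super}
\sum_i\log(1+\delta_i)=-2\gamma\lambda^*+\gamma^2\varphi\,n^{-1/2}Z_w+\Op(1/n).
\end{equation}
Let $T=n^{\epsilon'}$ with $\epsilon'>0$ small. Along the stationary process, $\log Q_z(e_t)$ has drift \eqref{eq:super}, which is $-2\gamma\lambda^*+\Op(n^{-1/2})$. Its martingale part has rate $\Op(1/n)$. Therefore
\[
\log\frac{Q_z(e_T)}{Q_z(e_0)}=-2\gamma\lambda^*T+\Op(Tn^{-1/2}).
\]
Since $\lambda_1-\lambda^*\ge c$, w.o.p.\ $G(T)\ge ce^{cT}G(0)$. Also $Z_w^0(t)\prec G(0)$ for all $t$. So \eqref{eq:solved} gives $Z_w(T)\prec n^{-1/4}T^{3/2}G(T)$. As $\epsilon'$ is arbitrary, $Z_w\prec n^{-1/4}|\theta|^2$ under $\nu$. Inserting \eqref{eq:super} into \eqref{eq:exact} gives $\ell=\lambda^*+\Op(n^{-3/4})$.
\end{proof}

\subsection{Condensation}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
By Step 1 of Section~\ref{sec:reduction}, it suffices to prove that both quantities converge in $\nu$-probability, uniformly in $\nu$, for $A$ in a set of probability tending to one. We replace $r,\gamma,\Delta$ by their limits.

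\emph{Upper bound.} Fix $T$. By Corollary~\ref{cor:deloc} and stationarity, $G\asymp1$ on $[0,T]$ w.o.p. Lemma~\ref{lem:volterra} with $w=\mathbf 1$ gives
\[
Z_{\mathbf 1}=Z_{\mathbf 1}^0+K_2*Z_{\mathbf 1}+o(1),\qquad Z_{\mathbf 1}^0\ge\theta_1(0)^2,\qquad\theta_1(T)=\theta_1(0)+o(1).
\]
With $R_2=\sum_{p\ge1}K_2^{*p}\ge0$, it follows that
\[
\frac{\theta_1(T)^2}{Z_{\mathbf 1}(T)}\le\Big(1+\int_0^TR_2\Big)^{-1}+o(1).
\]
Since $\int_0^\infty K_2=\gamma/\gamma_*$, the main term on the right tends to $\Delta_+$ as $T\to\infty$. Hence, for each $\epsilon>0$, we have $\theta_1^2/|\theta|^2\le\Delta_++\epsilon$ with $\nu$-probability tending to one. If $\Delta\le0$, this proves both claims, because $\mathsf{align}\asymp\mathsf{share}$.

\emph{Lower bound.} Let $\Delta>0$, $\eta=n^{-3/4}$ and $z=\lambda_1-\eta$, and normalize $|\theta|=1$. By Theorem~\ref{thm:regimes}(a), $\ell-z=\eta(1+o(1))$. Since $\chi(z)=\Delta+o(1)$, \eqref{eq:crude} gives
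\[
\E_\nu\frac1{\eta Q_z}=\frac1\Delta+o(1).
\]
By \eqref{eq:gap}, $\eta Q_z=\theta_1^2+o(1)$ uniformly in $\theta$. So the positive variable $1/(\eta Q_z)$ is at least $1/\Delta-o(1)$ with probability tending to one, and its mean tends to $1/\Delta$. It therefore converges in probability to $1/\Delta$. Thus $\theta_1^2/|\theta|^2\to\Delta$.

\emph{Alignment.} For each fixed $t$, the share converges to $\Delta>0$ at both times $0$ and $t$, while $\theta_1(t)=\theta_1(0)+o(1)$. Hence $Z_{\mathbf 1}(t)/Z_{\mathbf 1}(0)\to1$ in probability. A ring of clock $i$ lowers $|e|^2$ by $\gamma(2-\gamma|u_i|^2)(u_i^Te)^2$. By Corollary~\ref{cor:deloc} and Lemma~\ref{lem:mg}, for fixed $T$,
\[
|e_0|^2-|e_T|^2=\gamma(2-\gamma r)\,Z_{\mathbf 1}(0)\int_0^Te^{-2\gamma\lambda_1t}\dif t+o(1)
\]
in probability, and $|e_T|^2\le Ce^{-2\gamma\lambda_1T}$ with probability tending to one. Letting $T\to\infty$ after $n\to\infty$ shows that $\lambda_1|e|^2/|\theta|^2\to1-r\gamma/2$ under $\nu$. Therefore
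\[
\frac{(v_1^Te)^2}{|e|^2}=\frac{\theta_1^2}{\lambda_1|e|^2}\longrightarrow\frac\Delta{1-r\gamma/2}.\qedhere
\]
\end{proof}

\end{document}
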